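# Analyzing a Copycat without a Potential Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Feldman, Kalai and Tennenholtz showed that a player who sees her opponent's actions, but no payoffs, can nearly break even in any repeated symmetric zero-sum game. On each round, their COPYCAT strategy plays optimally in a pretend game built from the history. We give a simpler proof of their theorem, for the same strategy and with the same constant. The observation is that the total pretend payoff does not depend on the order of the rounds, and can be found by counting pairs of rounds. This count and the inequality $2xy\le x^2+y^2$ replace the potential function, the induction, and the Jensen and Cauchy–Schwarz steps of the original proof.

**Keywords:** symmetric games; unobserved payoffs; imitation; double counting

## 1 Introduction

A newcomer to a symmetric contest has one way to get even that requires no knowledge of the stakes: whatever was done to her, she can do in return. If she once played $i$ against $j$, and later plays $j$ against $i$, the two rounds cancel. The difficulty is that she controls only half of each round, and her opponent may try to prevent such cancellations.

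Feldman, Kalai and Tennenholtz [4] overcame this difficulty with the COPYCAT strategy. The copycat pretends that a play earns one point for each earlier round that it mirrors and loses one point for each earlier round that it repeats. She then plays this *pretend game* optimally. With $n$ actions and payoffs in $[-1,1]$, her real average payoff over $T$ rounds has expected absolute value at most $n/\sqrt{2T}$. This note proves that guarantee by a direct count.

### 1.1 How Copycats Have Been Analyzed

The proof in [4] has two halves. The first bounds the real payoff by the sum of the absolute entries of the final pretend game. It then passes to a second moment by Jensen's inequality, and to a sum of squared entries by Cauchy–Schwarz. The second half treats this sum of squares as a potential, in the manner of Blackwell [2]. It computes the change over one round and bounds the expected potential by induction.

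The other analysis we know is due to Ablin and Cohen [1], who extend the problem to Markov games. Their main algorithm updates the pretend game with a learning rate and clips its entries, and their proof invokes the regret bound of online gradient descent [7]. This gives the same order of growth for a different strategy.

Both arguments follow the pretend game from round to round. Ours looks only at how many times each play occurred.

### 1.2 The Counting Argument

We show that, in suitable units, *every* sequence of $T$ plays satisfies

$$|\text{total real payoff}|+\text{total pretend payoff}\le T.$$

The inequality is checked one pair of actions at a time. The copycat's pretend payoff is nonnegative in expectation, so the theorem follows. Probability enters only through this last remark, and the only outside result is the min-max theorem, which the earlier proofs also use. The original proof is already short, so the gain lies more in the tools removed than in the lines saved.

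The ingredients have precedents. The strategy, the cancellation of mirrored rounds, and the use of the pretend game's value come from [4], and our count is the closed form of the recursion used there. The expression it produces is a familiar one for walks with steps $\pm1$; it appears, for instance, as a market maker's profit in Chakraborty and Kearns [3]. Comparing real with pretend payoffs is also the plan of [1], and the inequality above can be read as a regret bound for gradient descent without projection. The method of deducing probabilistic bounds from such deterministic inequalities is developed by Rakhlin and Sridharan [5]. Our contribution is the direct counting route to the theorem.

## 2 The COPYCAT Guarantee

The game is a matrix $A\in\mathbb R^{n\times n}$ with $A(j,i)=-A(i,j)$. On round $t$, player 1 chooses $i_t\in[n]$, player 2 chooses $j_t\in[n]$, and player 1 receives $A(i_t,j_t)$ without seeing it. A *mixed strategy* assigns a distribution on $[n]$ to each history of plays. Given the history, the two actions are drawn independently. Player 2 may know $A$ when choosing his strategy.

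Von Neumann's theorem [6] states that every real matrix $P$ satisfies

$$\max_x\min_y x^\top Py=\min_y\max_x x^\top Py,$$

where $x$ and $y$ range over probability vectors. A maximizer on the left is a *min-max strategy*. If $P^\top=-P$, the common value is $0$, because $x^\top Px=0$ for all $x$. In that case the min-max strategies are exactly those that earn at least $0$ in expectation against every action.

> **COPYCAT strategy [4].** On round $t=1,2,\ldots$:
>
> - Let $V_t(i,j)$ count the rounds before $t$ on which the play was $(i,j)$.
> - Form the pretend game $P_t(i,j)=V_t(j,i)-V_t(i,j)$.
> - Draw $i_t$ from any min-max strategy of $P_t$.

Since $P_1=0$, the first move is unrestricted.

**Theorem 2.1** (Feldman, Kalai and Tennenholtz [4]). *Let $n,T\ge1$, and let $A\in\mathbb R^{n\times n}$ be a symmetric zero-sum game. If player 1 uses any COPYCAT strategy and player 2 uses any mixed strategy, then*

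$$\mathbf E\left[\,\left|\frac1T\sum_{t=1}^T A(i_t,j_t)\right|\,\right]\le\frac{n}{\sqrt{2T}}\max_{i,j}|A(i,j)|.$$

*Proof.* The case $A=0$ is trivial. Otherwise, keeping both strategies fixed, scale $A$ so that the right-hand side is $1$. Then $\sum_{i<j}A(i,j)^2\le\binom n2\frac{2T}{n^2}\le T$.

Let $\alpha=\sum_t A(i_t,j_t)$ and $\pi=\sum_t P_t(i_t,j_t)$ be the total real and pretend payoffs. Each $P_t$ has value $0$ and is played optimally, so $\mathbf E[\pi]\ge0$. It therefore suffices to show that every sequence of plays satisfies

$$|\alpha|+\pi\le T.$$

Rounds with $i_t=j_t$ pay $0$ in both games. Fix $i<j$, and say that $(i,j)$ is played $a$ times and $(j,i)$ is played $b$ times. These rounds contribute $(a-b)A(i,j)$ to $\alpha$. They contribute $ab-\binom a2-\binom b2$ to $\pi$: for any two of them, the later one gains a point if it mirrors the earlier one and loses a point if it repeats it. Now

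$$|(a-b)A(i,j)|\le\frac{A(i,j)^2+(a-b)^2}{2},\qquad ab-\binom a2-\binom b2=\frac{a+b-(a-b)^2}{2}.$$

Add these, so that $(a-b)^2$ cancels, and sum over $i<j$. The counts $a+b$ total at most $T$, so

$$|\alpha|+\pi\le\frac12\sum_{i<j}A(i,j)^2+\frac T2, \tag{1}$$

and the right-hand side is at most $T$. $\square$

To see the count at work, note that the plays $(1,2),(1,2),(2,1)$ have pretend payoffs $0,-1,2$. In the order $(1,2),(2,1),(1,2)$ they have pretend payoffs $0,1,0$. Both totals equal $2\cdot1-\binom22-\binom12=1$.

## 3 Extensions

The results of [4] on unknown action sets, general-sum games and learning equilibrium use only the statement of Theorem 2.1, so their derivations are unchanged. Here we record two consequences of inequality (1), whose derivation uses neither the scaling of $A$ nor any property of the players' strategies. Both could also be obtained by adapting the argument of [4].

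### 3.1 Games with Few Large Payoffs

Write $\|A\|^2=\sum_{i<j}A(i,j)^2$. The following form of the bound does not mention the number of actions.

**Corollary 3.1.** *In the setting of Theorem 2.1,*

$$\mathbf E\left[\,\left|\frac1T\sum_{t=1}^T A(i_t,j_t)\right|\,\right]\le\frac{\|A\|}{\sqrt T}.$$

*For every $T$, equality holds for some nonzero game, some COPYCAT strategy and some opponent.*

*Proof.* For $A\ne0$, scale so that $\|A\|^2=T$. Then (1) and $\mathbf E[\pi]\ge0$ give $\mathbf E[|\alpha|]\le T$, which is the bound.

For equality, take $n=T+1$. Let $A(t+1,t)=1=-A(t,t+1)$ for $1\le t\le T$, with all other entries $0$. Let the play on round $t$ be $(t,t+1)$. Player 1 has not used action $t$ before round $t$, so row $t$ of $P_t$ is nonnegative and action $t$ is a min-max strategy. Every round pays $-1$, and $\|A\|=\sqrt T$. $\square$

### 3.2 Inexact Copycats

The pretend games need not be solved exactly.

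**Corollary 3.2.** *Let $\epsilon\ge0$. Suppose that on every round $t$, player 1 uses a distribution whose expected payoff in $P_t$ is at least $-\epsilon$ against every action. Then, against any mixed strategy of player 2,*

$$\mathbf E\left[\,\left|\frac1T\sum_{t=1}^T A(i_t,j_t)\right|\,\right]\le\|A\|\sqrt{\frac{1+2\epsilon}{T}}.$$

*Proof.* For $A\neq0$, scale so that $\|A\|^2=(1+2\epsilon)T$, which makes the right-hand side $1+2\epsilon$. Since $\mathbf E[\pi]\ge-\epsilon T$, inequality (1) gives

$$\mathbf E[|\alpha|]\le\frac{(1+2\epsilon)T}{2}+\frac T2+\epsilon T=(1+2\epsilon)T.\qquad\square$$
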